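# Group secret key agreement over erasure broadcast channels without free public discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ trusted terminals that want a common secret key. One of them, Alice, broadcasts packets. Each of the others receives a packet with probability $p$, and an eavesdropper Eve receives it with probability $p_E$, all independently, where $0<p,p_E<1$. Jafari Siavoshani, Mishra, Fragouli and Diggavi showed that with a free public channel the key capacity is $p(1-p_E)$ for every $m$. They left open how much is lost if only acknowledgments are available. We prove that when the receivers send nothing but public acknowledgments, the capacity drops by a factor $\Theta(1+(1-p_E)\log N)$, where $N=\min\{m-1,\max\{1,p_E/p\}\}$ and the constants are absolute. Against an eavesdropper much stronger than one receiver, the loss can therefore be logarithmic in the group size. More generally, we find the capacity within a factor of 18 when Alice also has a public channel of any given rate. For three terminals and no public channel we find it exactly. For nested linear deterministic channels in which Eve has the same statistics as the receivers, state feedback alone retains at least one seventh of the capacity. It retains strictly less than all of it if $m\ge3$ and each layer is erased with probability strictly between 0 and 1.

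**Keywords:** group secret key, erasure broadcast channel, state feedback, rate-limited public discussion, converse.

## I. Introduction

We consider secret key generation among $m\ge 2$ honest terminals over a broadcast channel that is overheard by a passive eavesdropper. For erasure channels, and for linear deterministic channels with nested states, Jafari Siavoshani et al. [1] found the capacity when public discussion is free. A whole group then obtains a key at the same rate as a single pair.

Their protocol uses the public channel twice. The receivers report their channel states, which is cheap. Alice then publishes reconciliation packets, which can be far more numerous than the key packets. In [1, Sec. VIII] the authors propose to keep only ACK/NAK feedback, and they point out that the resulting protocol may be suboptimal even for deterministic channels.

Here we show how far any protocol can go in this direction. On erasure channels with equally reliable receivers, a loss is unavoidable as soon as $m=3$. When Eve hears many more packets than a receiver but still misses a fixed fraction of them, the loss grows like $\log m$ until $m$ reaches $p_E/p$. It stays unbounded if Alice has a public channel whose rate is a fixed multiple of a receiver's packet rate. Our upper bounds on the key rate cover all protocols in which only Alice transmits and the receivers only acknowledge, whether linear or not.

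The main converse splits Eve into virtual receivers and compares $j$ true receivers with $j$ virtual ones. For each $j$, a key of rate $R$ forces Alice to spend a fraction of order $R/(jp)$ of her time on packets that become predictable only once about $2j$ observations are pooled. Different values of $j$ account for different portions of time, and a harmonic sum results.

### A. Related Work

Key agreement by public discussion goes back to Maurer [2]. For one receiver on an erasure channel, acknowledgments suffice to reach the key capacity (see [3]). The closest earlier work is by Czap, Prabhakaran, Fragouli and Diggavi [3], who use the same feedback model. They characterize secret message rates for one receiver and, in several cases, for independent messages to several receivers. A common group key is a different problem. We take two ideas from them: repeating a packet until somebody acknowledges it, and reusing key material that Eve has missed.

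Safaka et al. [4] include reconciliation in the cost of a group key, at one transmission per reliably broadcast packet. Over the erasure channel itself such a packet takes $1/p$ transmissions. The protocol of [1], [4] then loses a factor of order $\min\{m,1/p\}$ for fixed $p_E$. We know of no earlier converse for this problem that is below the public-discussion capacity. The public rate needed for a group key has been studied for source models without eavesdropper side information [5]. Those bounds do not cover a sender who can reconcile adaptively through the noisy channel.

Our protocol for general $m$ combines three known tools: the subset keys of [1], encryption of a randomly coded message under such keys as in Sun [6], and feedback coding for erasure broadcast [7], [8] in the form given by Ghorbel, Kobayashi and Yang [9].

Our contributions are the following.

- A converse that is logarithmic in the number of receivers against a sufficiently strong Eve, and a protocol that matches it within a constant factor for all erasure probabilities and all public rates.
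- The exact three-terminal capacity of the erasure channel with acknowledgments only.
- For the deterministic model of [1], a proof that state feedback alone costs at most a factor of 7, and costs something whenever $m\geq 3$ and no layer is degenerate.

Section II defines the model and Section III states the results. Section IV collects the entropy constraints used in all the converses. Sections V, VI and VII treat general groups, three terminals and deterministic channels. Section VIII lists open questions.

## II. Notation and Problem Statement

We write $[i:j]=\{i,\dots,j\}$ and $X^t=(X[1],\dots,X[t])$. For erasure channels, entropies and rates are measured in packets, that is, in units of $L\log q$ bits.

### A. Problem Statement

Alice is terminal $0$, and there are $k=m-1$ receivers. In slot $t$ Alice sends $X[t]\in\mathbb F_q^L$. The packet is erased with probability $\delta\in(0,1)$ at each receiver and with probability $\delta_E\in(0,1)$ at Eve, independently across nodes and slots. Receiver $i$ observes $Y_i[t]$ and Eve observes $Z[t]$. We put
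$$p=1-\delta,\qquad p_E=1-\delta_E,\qquad \pi_j=1-\delta^j .$$

**Definition 1.** A protocol of length $n$ and public rate $B\ge0$ runs as follows.

1. The terminals draw independent private random variables $Q_0,\dots,Q_k$.
2. In slot $t$, Alice chooses $X[t]$ as a function of $(Q_0,S^{t-1})$. The set $S[t]\subseteq[1:k]$ of receivers that got the packet becomes known to everybody, including Eve. Alice may then publish a message $D[t]$, a function of $(Q_0,S^t)$. For each value of $S^n$, the transcript $D^n$ takes at most $q^{LnB}$ values.
3. Alice computes $K_0$ from $(Q_0,S^n)$, and receiver $i$ computes $K_i$ from $(Q_i,Y_i^n,S^n,D^n)$.

**Definition 2.** A rate $R$ is achievable if there are such protocols, with key alphabets of size $2^{O(n)}$, for which
$$\max_i\mathbb P[K_i\ne K_0]\to0,\qquad I(K_0;Z^n,S^n,D^n)\to0,\qquad \liminf \tfrac1nH(K_0)\ge R .$$
The supremum of the achievable rates is denoted by $C_m(B)$.

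The case $B=0$ is the ACK/NAK model. By [1, App. A], the capacity with unlimited discussion is $p\delta_E$. The protocol given there publishes $\delta_E(\delta-\delta^k)$ reconciliation packets per slot.

### B. Deterministic Broadcast Channel

In the deterministic model of [1], every receiver and Eve have i.i.d. states in $[0:s]$. A node in state $i$ observes its state and $\boldsymbol F_iX$, where
$$0=\ker \boldsymbol F_s\subset\dots\subset\ker \boldsymbol F_0=\mathbb F_q^L .$$
Choosing a complement of $\ker \boldsymbol F_i$ in $\ker \boldsymbol F_{i-1}$ for each $i$ splits $X$ into layers $X_1,\dots,X_s$ of dimensions $d_i=\operatorname{rank}\boldsymbol F_i-\operatorname{rank}\boldsymbol F_{i-1}$. State $i$ reveals exactly $X_1,\dots,X_i$.

Let $\theta_i$ be the probability that the state is below $i$. By [1, Thm. 1], the capacity with free discussion, in $q$-ary symbols, is
$$C^{\rm det}=\sum_i d_i\theta_i(1-\theta_i).$$
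We write $C_m^{\rm det}(0)$ for the capacity when the receivers' states are announced after each slot and nothing else is public.

## III. Main Results

Our first result describes the erasure channel for all values of the parameters.

**Theorem 1.** For the erasure model of Section II-A, with any $m\ge2$ and $B\ge0$, let
$$N=\min\Big\{m-1,\ \max\Big\{1,\frac{p_E}{p}\Big\}\Big\},\qquad \Lambda=\delta_E\ln\frac{B+Np}{B+p}.$$
Then
$$\frac{p\delta_E}{7+\Lambda}\ \le\ C_m(B)\ \le\ \frac{p\delta_E}{\max\{1,\Lambda/11\}} .$$
The two bounds differ by a factor of at most 18.

For example, take $\delta_E=1/2$ and $p\le 1/(2m)$. Free discussion gives the rate $p/2$, while acknowledgments alone give $\Theta(p/\log m)$.

The theorem also shows that keeping a fraction $\alpha$ of the rate $p\delta_E$ requires
$$B\ge\big(e^{-11/(\alpha\delta_E)}N-1\big)p .$$
The reconciliation rate of [1] is at most $\min\{kp,1\}\le Np/p_E$. For fixed $\alpha$ and $\delta_E$ and large $N$, it is therefore optimal up to a constant factor among the protocols of Definition 1.

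**Theorem 2.** For the erasure model with $m=3$ and $B=0$, put $\sigma=1-\delta^2\delta_E$ and $b=p\delta\delta_E$. Then $C_3(0)=\max\{R_1,R_2\}$, where
$$R_1=\frac{p\delta_E}{1+b\,(1/\pi_2-1/\sigma)},\qquad R_2=p\delta_E-b\,\frac{\sigma-\pi_2}{\sigma+\pi_2}.$$

Since $\sigma>\pi_2$, this is always below $p\delta_E$. The ratio $C_3(0)/(p\delta_E)$ tends to $6/7$ as $\delta=\delta_E\to1$, and to $2/(2+\delta_E)$ as $\delta\to1$ with $\delta_E$ fixed. In both limits $R_1$ is the larger term. At $\delta=0.5$, $\delta_E=0.9$ the larger term is $R_2$.

**Theorem 3.** For the deterministic model of Section II-B, $C_m^{\rm det}(0)\ge C^{\rm det}/7$ for every $m\geq 2$. If $m\ge3$ and $0<\theta_i<1$ for all $i\in[1:s]$, then $C_m^{\rm det}(0)<C^{\rm det}$.

## IV. Entropy Constraints for Independent Broadcast Channels with Feedback

Fix a sequence of protocols that achieves $R$, and write $K=K_0$. Let $\Omega[t]$ list the erasure indicators of all receivers and of Eve in slot $t$. We allow it to contain finitely many auxiliary indicators that may be correlated with Eve's. Together with Eve's, these are independent of the receivers' indicators. The $\Omega[t]$ are i.i.d. and independent of the $Q_i$.

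The tuple $(K,X^n,S^n,D^n)$ is independent of Eve's indicators and the auxiliary ones. Hence giving $\Omega^n$ to Eve does not change her uncertainty about $K$.

A *listener* is a set $\mathcal A$ of values of $\Omega[t]$. Its observation $V_{\mathcal A}[t]$ is $X[t]$ if $\Omega[t]\in\mathcal A$, and an erasure otherwise. Receiver $i$ and Eve are listeners, denoted by $\mathcal R_i$ and $\mathcal E$. A union of listeners pools their observations. Define
$$h(\mathcal A)=\tfrac1nH(V_{\mathcal A}^n,D^n\mid\Omega^n).$$

The next lemma is a version of a standard fact about erasure channels with feedback (see [9, Lemma 1]).

**Lemma 1.** There are functions $u(\mathcal A)\in[0,1]$ and $c(\mathcal A)\in[0,B]$, both nonincreasing under inclusion, such that
$$h(\mathcal A)=\mathbb P[\mathcal A]\,u(\mathcal A)+c(\mathcal A). \tag{1}$$
In particular, for $\mathcal A\subseteq\mathcal A'$,
$$h(\mathcal A')-h(\mathcal A)\le \mathbb P[\mathcal A'\setminus\mathcal A]\,u(\mathcal A). \tag{2}$$

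*Proof.* Set
$$u(\mathcal A)=\frac1n\sum_tH(X[t]\mid V_{\mathcal A}^{t-1},D^{t-1},\Omega^{t-1}),\qquad c(\mathcal A)=\frac1n\sum_tH(D[t]\mid V_{\mathcal A}^{t},D^{t-1},\Omega^{t}).$$
For every $t$, the tuple $(X^t,D^{t-1},\Omega^{t-1})$ is independent of $\Omega[t],\dots,\Omega[n]$. The chain rule therefore gives (1). Enlarging $\mathcal A$ adds conditioning, which proves monotonicity and then (2). Finally, $c(\mathcal A)\le c(\varnothing)=H(D^n\mid\Omega^n)/n\le B$. ∎

Let $\kappa(\mathcal W)=\frac1nH(K\mid V_{\mathcal W}^n,D^n,\Omega^n)$. There are finitely many listeners, so we pass to a subsequence on which all values of $h,u,c,\kappa$ converge. From now on these letters denote the limits.

**Lemma 2.** If $\mathcal W\subseteq\mathcal E$, then $R\le\kappa(\mathcal W)$. If each of $\mathcal A,\mathcal A'$ contains some $\mathcal R_i$, and $\mathcal W\subseteq\mathcal A\cap\mathcal A'$, then
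$$\kappa(\mathcal W)\le h(\mathcal A)+h(\mathcal A')-h(\mathcal A\cup\mathcal A')-h(\mathcal W). \tag{3}$$

*Proof.* The first claim follows from the secrecy and rate conditions. For the second, let $U=(V^n_{\mathcal W},D^n,\Omega^n)$. Then
$$H(K\mid U)\le I(V^n_{\mathcal A};V^n_{\mathcal A'}\mid U)+H(K\mid V^n_{\mathcal A},U)+H(K\mid V^n_{\mathcal A'},U).$$
The last two terms are $o(n)$ by Fano's inequality, because a receiver's private randomness is independent of all these variables. The first term, divided by $n$, tends to the right side of (3). ∎

## V. Group Secret Key Agreement among Any Number of Terminals

We prove two bounds of a similar form. Appendix B derives Theorem 1 from them by elementary estimates.

### A. Upper Bound for the Key Generation Capacity

**Theorem 4.** Let $J\in[1:m-2]$ satisfy $\delta_E\le\delta^J$. Then
$$C_m(B)\sum_{j=1}^J\frac1{B+\pi_{2j+1}}\le5 .$$
For $B=0$, the right side can be replaced by $2+\pi_J$.

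*Proof.* Represent Eve as the union of $J+1$ independent virtual receivers. The first $J$ have erasure probability $\delta$, and the last has erasure probability $\delta_E/\delta^J$. Let $\mathcal E_\ell\subseteq\mathcal E$ be the union of the first $\ell\le J$ of them.

Let $h(j,\ell)$, $u(j,\ell)$ and $c(j,\ell)$ be the averages of $h$, $u$ and $c$ over the listeners $\mathcal E_\ell\cup\bigcup_{i\in I}\mathcal R_i$ with $|I|=j$. By Lemma 1,
$$h(j,\ell)=\pi_{j+\ell}\,u(j,\ell)+c(j,\ell),$$
and $u,c$ are nonincreasing in both arguments.

Fix $j\in[1:J]$ and put
$$y=u(0,j),\quad v=u(j,j),\quad \Delta_j=u(j,j)-u(j+1,j),\quad \Delta'_j=c(j,j)-c(j+1,j).$$
The entropy contributed by one more receiver is
$$G:=h(j+1,j)-h(j,j)=p\delta^{2j}v-\pi_{2j+1}\Delta_j-\Delta'_j . \tag{4}$$
We bound $G$ in two ways.

First apply Lemma 2 with $\mathcal W=\mathcal E_j$, where $\mathcal A$ is $\mathcal E_j$ together with one receiver and $\mathcal A'$ is $\mathcal E_j$ together with $j$ other receivers. This is possible because $j+1\le k$. Averaging over the choice of receivers and using (2), we get
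$$R\le h(1,j)-h(0,j)-G\le p\delta^jy-G. \tag{5}$$

Next, $h(i+1,j)-h(i,j)$ is the normalized entropy of the $(i+1)$st receiver in a random ordering, given the first $i$ receivers, $\mathcal E_j$, $D^n$ and $\Omega^n$. It is thus nonincreasing in $i$, as in Han's inequality [10]. Since $c(j,j)\le c(0,j)$,
$$jG\le h(j,j)-h(0,j)\le\pi_{2j}v-\pi_jy. \tag{6}$$

Inequality (6) says that $y\le(1+\delta^j)v-jG/\pi_j$. Substitute this into (5), write $\eta=jp\delta^j/\pi_j$, and use (4):
$$
\begin{aligned}
R&\le p\delta^j(1+\delta^j)v-(1+\eta)G\\
&=p\delta^j(1-\eta\delta^j)\,v+(1+\eta)\big(\pi_{2j+1}\Delta_j+\Delta'_j\big).
\end{aligned}
$$
From $jp\delta^j\le\pi_j\le jp$ we have $\delta^j\le\eta\le1$, and so $0\le 1-\eta\delta^j\le\pi_{2j+1}$. Dividing by $B+\pi_{2j+1}$ gives
$$\frac{R}{B+\pi_{2j+1}}\le p\delta^j+2\Delta_j+\frac{2\Delta'_j}{B}, \tag{7}$$
where the last term is absent if $B=0$.

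For $j<J$ we have $u(j+1,j+1)\le u(j+1,j)$. The $\Delta_j$ are therefore the lengths of non-overlapping subintervals of $[0,1]$, and $\sum_j\Delta_j\le1$. In the same way $\sum_j\Delta'_j\le B$. Also $\sum_{j=1}^Jp\delta^j\le\pi_J$. Summing (7) over $j$ completes the proof. ∎

### B. Lower Bound for the Key Generation Capacity

We call a collection of packets *secrets* if they are jointly uniform and independent of Eve's view. Packet counts in our protocols are given to first order. Appendix A justifies this and shows how to extract $M'$ secrets from uniform packets of which Eve has missed $M'$.

We need the following delivery result, which for $B=0$ is essentially [9, Thm. 3]. Appendix A contains a short proof for all $B$ and all field sizes.

**Lemma 3.** Suppose that for each nonempty $\mathcal S\subseteq[1:k]$, Alice has a queue of $F_{|\mathcal S|}$ packets wanted by every member of $\mathcal S$. With public rate $B$, she can deliver all the queues in
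$$\Phi=\sum_{\mathcal S\neq\varnothing}\frac{F_{|\mathcal S|}}{B+\pi_{\min\mathcal S}}$$
slots, to first order, sending only linear combinations of the queued packets.

**Theorem 5.** For every integer $r\ge1$, with $w=1-\delta^r$,
$$\frac1{C_m(B)}\le\frac{r}{w\,\delta_E^r}+\sum_{j=1}^{k}\frac{(1-w)^{j-1}}{B+\pi_j}.$$

*Proof.* The protocol has three phases.

**Private phase.** Alice sends $n_0$ independent uniform packets, $r$ times each. A receiver gets a given packet with probability $w$, and Eve misses it with probability $\delta_E^r$. Let $M=n_0\delta_E^r$. For each nonempty $\mathcal S$, Alice extracts
$$F_{|\mathcal S|}=Mw^{|\mathcal S|}(1-w)^{k-|\mathcal S|}$$
secrets from the packets received by exactly the set $\mathcal S$. Every receiver knows $wM$ of the secrets.

**Encryption phase.** Alice draws a fresh uniform key of $wM$ packets. To each secret she adds a separate random linear combination of the key packets. By the one-time pad, the key is independent of these ciphertexts and Eve's view taken together.

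**Delivery phase.** A ciphertext whose pad is known to $\mathcal S$ is put in the queue of $\mathcal S$. By Lemma 3, delivery takes
$$M\sum_{j=1}^k\frac{w(1-w)^{j-1}}{B+\pi_j}$$
slots and tells Eve nothing beyond the ciphertexts. Each receiver removes its pads, obtains $wM$ random combinations of the key packets, and solves for the key.

Adding the $rn_0$ slots of the private phase and dividing by $wM$ gives the claim. ∎

## VI. Group Secret Key Agreement among Three Terminals

This section proves Theorem 2. Here $B=0$, so $c=0$. We call the two receivers Bob and Calvin.

### A. Upper Bound for the Key Generation Capacity

Put $u=u(\mathcal E)$ and $v=u(\mathcal R_1\cup\mathcal R_2\cup\mathcal E)$. Apply Lemma 2 with $\mathcal W=\mathcal E$ and $\mathcal A=\mathcal A'$. The choice $\mathcal A=\mathcal R_1\cup\mathcal E$ with (2), and the choice $\mathcal A=\mathcal R_1\cup\mathcal R_2\cup\mathcal E$ with (1), give
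$$R\le p\delta_E\,u, \tag{8}$$
$$R\le\sigma v-p_Eu. \tag{9}$$

Now take the listener $\mathcal W=\mathcal R_1\cap\mathcal R_2$, which hears the slots that both receivers hear. The chain rule and (2) give
$$R\le\kappa(\mathcal E)\le h(\mathcal E\cup\mathcal W)-h(\mathcal E)+\kappa(\mathcal W)\le p^2\delta_Eu+\kappa(\mathcal W).$$
By (3), Lemma 1 and $u(\mathcal R_1\cup\mathcal R_2)\ge v$,
$$\kappa(\mathcal W)\le h(\mathcal R_1)+\big[h(\mathcal R_2)-h(\mathcal W)\big]-h(\mathcal R_1\cup\mathcal R_2)\le p+(p-p^2)-\pi_2v .$$
As $2p-p^2=\pi_2$, we obtain
$$R\le p^2\delta_Eu+\pi_2(1-v). \tag{10}$$

Adding $\pi_2$ times (9) to $\sigma$ times (10) eliminates $v$:
$$(\sigma+\pi_2)R\le\sigma\pi_2-\xi u,\qquad \xi:=\pi_2p_E-\sigma p^2\delta_E. \tag{11}$$
Using $p\delta_E+p_E=\sigma-b$, one checks that
$$(\sigma+\pi_2)p\delta_E+\xi=\sigma\pi_2+b(\sigma-\pi_2). \tag{12}$$
If $\xi\ge0$, insert $u\ge R/(p\delta_E)$ from (8) into (11). By (12), this gives $R\le R_1$. If $\xi<0$, insert $u\le1$, and (12) gives $R\le R_2$.

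### B. Lower Bound for the Key Generation Capacity

A *pair* $(a,a')$ consists of a secret known to Alice and Bob and a secret known to Alice and Calvin.

**Private phase.** Alice sends $n_0$ uniform packets once each. She extracts secrets separately from the packets heard by both receivers, by Bob only, and by Calvin only. This gives $p^2\delta_En_0$ key packets and $bn_0$ pairs.

**Merging round.** For each pair, Alice sends $z=a+a'$. Under *rule 1* she repeats $z$ until at least one receiver acknowledges it. Under *rule 2* she sends it once. Independently of which receivers get $z$, Eve misses it with probability
$$\phi=\sum_{t\ge1}\delta^{2(t-1)}\pi_2\delta_E^t=\frac{\pi_2\delta_E}{\sigma}\quad\text{(rule 1)},\qquad \phi=\delta_E\quad\text{(rule 2)}.$$
The terminals then process the pairs as follows.

1. If Bob heard $z$, then all three know $a'$, and it joins the key. If only Calvin heard $z$, then $a$ joins the key. In both cases $z$ is independent of the new key packet.
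2. The heard sums form three classes: heard by both, by Bob only, and by Calvin only. A fraction $\phi$ of each class is extracted as new secrets. Those from the first class join the key, and the others form new pairs.
3. The unheard pairs, which occur only under rule 2, are split into two halves. In the first half every $a$ is kept as a secret for Bob, and a fraction $\phi$ of the packets $a'$ is extracted for Calvin. In the second half the roles are exchanged.

Step 3 produces secrets for the following reason. The packets $a$ are independent of the sums. Given all the packets $a$, Eve's observations are equivalent to those $a'$ whose sums she heard, so extraction applies to the packets $a'$. Thus the accumulated key and the new pairs are again jointly uniform and independent of Eve's view.

Per pair, a round takes $\tau$ slots, adds $g$ key packets and returns $\rho<1$ pairs:

| | $\tau$ | $g$ | $\rho$ |
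|---|---|---|---|
| Rule 1 | $1/\pi_2$ | $1+p^2\delta_E/\sigma$ | $b/\sigma$ |
| Rule 2 | $1$ | $\pi_2+p^2\delta_E$ | $b+\delta^2(1+\delta_E)/2$ |

Run a large fixed number of rounds with one rule. The total number of pairs processed approaches $bn_0/(1-\rho)$, so the rate approaches
$$\frac{p^2\delta_E(1-\rho)+bg}{1-\rho+b\tau}.$$
Under rule 1 the numerator is $p^2\delta_E+b=p\delta_E$ and the denominator is $1+b/\pi_2-b/\sigma$. The rate is $R_1$. Under rule 2 the denominator is $(\sigma+\pi_2)/2$, and the rate is
$$p^2\delta_E+\frac{2b\pi_2}{\sigma+\pi_2}=R_2 .$$
This proves Theorem 2. ∎

## VII. Group Secret Key Agreement over Deterministic Broadcast Channels

This section proves Theorem 3. Entropies are now measured in $q$-ary symbols.

### A. Upper Bound for the Key Generation Capacity

Let $\Omega[t]$ list all the states. A listener is now a function $\ell(\Omega[t])\in[0:s]$, and it observes the first $\ell$ layers. The proof of Lemma 1, with the chain rule also applied across layers, gives
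$$h(\ell)=\sum_i d_i\,\mathbb P[\ell\ge i]\,u_i(\ell),\qquad d_iu_i(\ell)=\frac1n\sum_tH\big(X_i[t]\mid X_1[t],\dots,X_{i-1}[t],V_\ell^{t-1},\Omega^{t-1}\big).$$
Each $u_i$ lies in $[0,1]$ and is nonincreasing in $\ell$. Maxima and minima of listeners replace unions and intersections. Layer $i$ has the probabilities of an erasure channel with $\delta=\delta_E=\theta_i$.

For $m\ge3$, pick any two receivers and put $p_i=1-\theta_i$. The derivation of (8)–(10) applies term by term. For every achievable $R$, and by compactness for $R=C_m^{\rm det}(0)$, there are $u_i,v_i\in[0,1]$ with
$$
\begin{aligned}
R&\le\sum_id_i\,p_i\theta_iu_i,\\
R&\le\sum_id_i\big[(1-\theta_i^3)v_i-p_iu_i\big],\\
R&\le\sum_id_i\big[p_i^2\theta_iu_i+(1-\theta_i^2)(1-v_i)\big].
\end{aligned}
$$
Suppose that $0<\theta_i<1$ for all $i$ and that $R\ge C^{\rm det}$. The first inequality forces every $u_i$ to be 1. The other two then give
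$$\sum_id_i(1-\theta_i^3)(1-v_i)\ \le\ \sum_id_ip_i\theta_i^2\ \le\ \sum_id_i(1-\theta_i^2)(1-v_i).$$
The middle sum is positive, so some $v_i<1$. But then the left sum is strictly larger than the right sum, a contradiction.

### B. Lower Bound for the Key Generation Capacity

On each layer with $0<\theta_i<1$, run the protocol of Theorem 5 with its own randomness. Conditioned on all the states, the layers are independent, so their keys can be concatenated. On every layer $p_E=p$, and hence $N=1$ and $\Lambda=0$. By Theorem 1, layer $i$ yields at least $d_i\theta_i(1-\theta_i)/7$. Summing over the layers proves Theorem 3. ∎

## VIII. Discussion, Open Questions and Future Directions

The independence of the key rate from the group size in [1] relies on free reconciliation. Without it, that independence survives up to a constant when Eve is statistically like a receiver, and it can fail by a logarithmic factor when she is much stronger.

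We have not determined the sharp constant. For $B=0$ and $p\to0$ with $m,\delta_E$ fixed, Theorems 4 and 5 place the loss factor asymptotically between
$$\frac{\delta_E}{2}\sum_{j=1}^{m-2}\frac1{2j+1}\qquad\text{and}\qquad 1+\delta_E\sum_{j=1}^{m-1}\frac1j .$$
The coefficient of $\delta_E\ln m$ thus lies between $1/4$ and $1$.

The exact capacity remains open for $m\ge4$, for $m=3$ with small $B>0$, and for channels with several layers. Our converses also do not cover receivers that transmit more than their states, or the Gaussian model of [1].

## Appendix A. Some Lemmas

**Extraction and first-order counting.** Let $x=(x_1,\dots,x_M)$ be independent uniform packets, of which Eve sees those indexed by $\mathcal T$. Let $A$ be a uniformly random $M'\times M$ matrix over $\mathbb F_q$. If $M-|\mathcal T|\ge M'+\epsilon n$, then the columns of $A$ outside $\mathcal T$ have rank $M'$, except with probability at most $q^{-\epsilon n}$. In that case $Ax$ is uniform and independent of $x_{\mathcal T}$. This is the usual linear privacy amplification, as in [1, App. A]. The same rank estimate shows that $M'+\epsilon n$ random combinations determine $M'$ unknown packets.

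Each of our protocols has a number of steps that does not depend on $n$. Every count in a step is a sum of independent indicator or geometric variables. Give each step a margin of $\epsilon n$, and trim or pad its outputs to fixed sizes. This changes the rate by $O(\epsilon)$, where the constant does not depend on $n$ or $\epsilon$.

By Chernoff's bound and the rank estimate, all steps succeed outside an event of exponentially small probability. That event is determined by the erasure patterns and the matrices. Given any patterns and matrices outside it, the keys agree, are uniform, and are independent of Eve's view. The leakage is therefore at most $O(n)$ times an exponentially small quantity. By averaging, the matrices can be fixed in advance. Letting $\epsilon\to0$ gives the stated rates.

*Proof of Lemma 3.* We proceed in rounds. In a round, Alice publishes a fraction $B/(1+B)$ of each queue and sends each remaining packet once over the erasure channel. The round takes
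$$T=\sum_{\mathcal S}\frac{F_{|\mathcal S|}}{1+B}$$
slots and uses $BT$ public packets.

A packet from queue $\mathcal S$ that is sent over the erasure channel and heard by the set $\mathcal H$ is filed under $\mathcal U=\mathcal S\cup\mathcal H$. Consider the expected number of packets filed under $\mathcal U$ that a given member of $\mathcal U$ has missed. By symmetry it depends only on $|\mathcal U|$; call it $F'_{|\mathcal U|}$. The new queue for $\mathcal U$ consists of $F'_{|\mathcal U|}$ random combinations of the packets filed there. Once it is delivered, every member of $\mathcal U$ can recover all those packets. So it suffices to deliver the new queues.

We evaluate $F'_{|\mathcal U|}$ at the member $\min\mathcal U$. This member has missed the packet exactly when $\mathcal H$ contains none of $1,\dots,\min\mathcal S$. That event has probability $\delta^{\min\mathcal S}$, and on it $\min\mathcal U=\min\mathcal S$. The value of $\Phi$ for the new queues is therefore
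$$\Phi'=\sum_{\mathcal S}\frac{F_{|\mathcal S|}}{1+B}\cdot\frac{\delta^{\min\mathcal S}}{B+\pi_{\min\mathcal S}}=\Phi-T .$$
Hence all rounds together take at most $\Phi$ slots. The same formula gives $\Phi'\le\delta\Phi$, so after $t$ rounds at most $(1+B)\delta^t\Phi$ packets remain. Alice sends these to everybody with an erasure code of rate $p$. For a large fixed $t$, the extra time is an arbitrarily small fraction of $\Phi$. ∎

## Appendix B. Proof of Theorem 1

Put $\beta=B/p$, so that $\Lambda=\delta_E\ln\frac{\beta+N}{\beta+1}$.

*Upper bound.* The derivation of (8) is valid for every $m$ and $B$, so $C_m(B)\le p\delta_E$. This settles the case $N=1$.

Otherwise let $J=\min\{m-2,\lfloor p_E/p\rfloor\}\geq 1$. Then $J+1\ge N$ and $\delta^J\ge1-Jp\ge\delta_E$. The function $(2x+1)\ln(1+1/x)$ is decreasing, so it is at most $3\ln2$ for $x\ge1$. Using $\pi_{2j+1}\le(2j+1)p$, we get
$$\sum_{j=1}^J\frac p{B+\pi_{2j+1}}\ge\sum_{j=1}^J\frac1{2(\beta+j)+1}\ge\frac1{3\ln2}\ln\frac{\beta+J+1}{\beta+1}\ge\frac{\Lambda}{3\delta_E\ln2}.$$
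Theorem 4 now gives $C_m(B)\le(15\ln2)\,p\delta_E/\Lambda\le11\,p\delta_E/\Lambda$.

*Lower bound.* From $\delta^{j-1}(1+(j-1)p)\le1$ we have
$$\pi_j\ge\frac{jp}{1+(j-1)p}. \tag{13}$$
Let $\mu=\max\{p,p_E\}$ and choose $r=\lceil1/(2\mu)\rceil$ in Theorem 5, so that $(r-1)\mu<1/2\le r\mu$. By (13), $p/(B+\pi_j)\le p+1/(\beta+j)$. Therefore
$$\frac{p\delta_E}{C_m(B)}\le\frac{rp}{w\,\delta_E^{r-1}}+\delta_E\sum_{j=1}^k(1-w)^{j-1}\Big(p+\frac1{\beta+j}\Big).$$
We bound the right side in four parts.

- By (13), the first term is at most $\dfrac{1+(r-1)p}{1-(r-1)p_E}\le3$.
- The terms $p(1-w)^{j-1}$ sum to at most $p/w\le1$.
- The terms $(1-w)^{j-1}/(\beta+j)$ with $j\le N$ sum to at most $1+\ln\frac{\beta+N}{\beta+1}$.
- Terms with $N<j\le k$ occur only if $N=\mu/p$. By (13), they sum to at most $\dfrac{1-w}{Nw}\le\dfrac1{Nrp}=\dfrac1{r\mu}\le2$.

The total is at most $3+4\delta_E+\Lambda\le7+\Lambda$. ∎
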